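# Containment control with measurement noises: when can the followers stop?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether followers that measure relative positions in white noise can come to rest forever inside the convex hull of the leaders. The directed network is fixed. Protocols may be nonlinear and randomized and may use a common clock, but a follower knows neither the network nor which of its neighbors are leaders. Let $\kappa$ be the least number of disjoint paths joining the leaders to a follower. For stationary leaders in general position in $\mathbb R^N$, an almost surely finite settling time $T$ is achievable if and only if $\kappa\ge N+1$. A single protocol then gives $P(T>t)\le t^{-(\kappa-N)/2+o(1)}$, and this exponent is optimal in the worst case over networks with given $\kappa$. In particular, a finite mean can be guaranteed on all such networks if and only if $\kappa\ge N+3$. For leaders moving as $b_j+t^\alpha v_j$, with $\alpha>0$ known and the $v_j$ in general position, the condition $\kappa\ge N+1$ decides whether all feedback corrections can cease.

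## 1. Introduction

In containment control, a group of followers uses local information to enter the convex hull of several leaders. The target is a set, and it usually has an interior. A follower can therefore complete its task exactly without knowing any position exactly, which suggests that finitely many corrections may be enough even when the measurements are noisy.

With exact measurements, weak connectivity suffices. Ji et al. (2008) gave a Stop-Go strategy for transporting the followers. Liu et al. (2012) showed that, on a directed network, asymptotic containment is characterized by a spanning forest rooted at the leaders. Meng et al. (2010) obtained finite-time containment for undirected follower graphs, again with only one path from the leaders to each follower.

Additive noise is usually handled by a decreasing gain $a(t)$, as in Huang and Manton (2009) and Li and Zhang (2009). Zheng, Li and Wang (2014) applied this method to containment. They showed that, when $\int_0^\infty a^2<\infty$, their protocol succeeds almost surely exactly when there is a leader-rooted spanning forest and $\int_0^\infty a=\infty$. Cheng et al. (2016) obtained bounded mean square containment errors for dynamic leaders, and Zong et al. (2019) weakened the gain conditions for consensus and allowed delays. Under all these protocols the agents keep correcting their positions forever. Dead zones can stop the agents at an approximate consensus (De Persis and Frasca, 2013), but they leave a residual error.

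We ask whether this perpetual motion is a feature of the method or is forced by the noise. To our knowledge, the question has not been studied. The answer depends on the dimension $N$ and on the vertex connectivity $\kappa$ between the leaders and the followers. We consider protocols that use relative measurements and do not know the network, and prove three results.

1. For stationary leaders in general position, the followers can stop almost surely if and only if $\kappa\ge N+1$. The protocol that stops them also converges, with error $t^{-1/2+o(1)}$, whenever $\kappa\ge1$.
2. For such leaders, a finite $p$th moment of the settling time can be guaranteed on all networks of connectivity $\kappa$ if and only if $\kappa>N+2p$.
3. For leaders with a known power-law speed profile and velocities in general position, the feedback can be switched off forever if and only if $\kappa\ge N+1$.

The geometry comes from the rubber band theorem of Linial, Lovász and Wigderson (1988) and its directed version by Cheriyan and Reif (1994). These characterize connectivity by the nondegeneracy of equilibria with generic weights. Related conditions occur in localization (Khan et al., 2009) and affine formation control (Lin et al., 2016). We need to know how likely an equilibrium is to be *nearly* degenerate, on graphs with cycles and after repeated partial updates. Lemma 3 supplies this estimate. Its use of fractional moments is borrowed from Aizenman and Molchanov (1993), and failure bounds for random network codes (Balli et al., 2009) are an acyclic, finite-field analogue. The idea of deciding correctly after finitely many mistakes goes back to Cover (1973) and Dembo and Peres (1994).

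Section 2 contains the lemmas and definitions. Stationary and dynamic leaders are treated in Sections 3 and 4. Section 5 gives examples and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $Co$ for the convex hull and $\mathcal I_n=\{1,\dots,n\}$. Positive constants $C,c$ may change from line to line. They may depend on the network, the noise intensities, the initial data and fixed exponents, but not on time. A finite set is *$\varepsilon$-flat* if it lies within distance $\varepsilon$ of a hyperplane. The *depth* of a finite family $z=(z_j)$ in $\mathbb R^N$ is
$$\operatorname{dep}(z)=\min_{\|\theta\|=1}\max_j\langle\theta,z_j\rangle .$$
It is positive exactly when $0$ is interior to $Co\{z_j\}$. It changes by at most $\delta$ when each $z_j$ moves by at most $\delta$.

## 2. Preliminaries

Let $\mathscr G$ be a directed graph on $\mathcal I_n$ without loops. An edge from $j$ to $i$ means that $i$ measures $j$. The neighbor set of $i$ is $\mathscr N_i$, and $d_i=|\mathscr N_i|$. Agents without neighbors form the leader set $\mathscr R$, and the others form the follower set $\mathscr F\neq\emptyset$. The convex hull of the leaders' positions is $Co(\mathscr R)$. Put
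$$\partial S=\Big(\bigcup_{i\in S}\mathscr N_i\Big)\setminus S,\qquad \kappa=\min_{\emptyset\ne S\subseteq\mathscr F}|\partial S| .$$
By Menger's theorem, $\kappa$ is the largest $q$ such that every follower is the endpoint of $q$ directed paths that start at leaders and are otherwise disjoint.

**Lemma 1.** *If $B\subseteq\mathcal I_n$ and $|B|=\kappa$, there are $\kappa$ vertex-disjoint directed paths from $\mathscr R$ to $B$. Paths of length zero are allowed.*

**Proof.** Otherwise Menger's theorem gives a set $X$ with $|X|<\kappa$ that meets all paths from $\mathscr R$ to $B$. Take $j\in B\setminus X$, and let $S$ consist of the vertices from which $j$ can be reached while avoiding $X$. Then $S\subseteq\mathscr F$ and $\partial S\subseteq X$, a contradiction. ∎

**Lemma 2** (Liptser and Shiryaev, 2001, Theorem 7.7, in vector form and conditionally on $U$). *Let $dY=b(s,U,Y)ds+\Sigma\,dW$ and $Y(0)=0$, where $\Sigma$ is invertible and $U$ is independent of the Brownian motion $W$. Suppose that $b$ is nonanticipating and $\int_0^t\|b\|^2ds<\infty$ for every continuous path. Then the law of $(U,Y)$ on $[0,t]$ is equivalent to that of $(U,\Sigma W)$, with density*
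$$\exp\Big(\int_0^t\langle\Sigma^{-1}b,\Sigma^{-1}dY\rangle-\frac12\int_0^t\|\Sigma^{-1}b\|^2ds\Big).$$

Suppose that $\kappa\ge1$. By *random weights* we mean independent vectors $w_i$, $i\in\mathscr F$, each uniform on
$$\Big\{(w_{ij})_{j\in\mathscr N_i}:\ w_{ij}\ge\tfrac1{2d_i},\ \sum_jw_{ij}=1\Big\}.$$
For $A\subseteq\mathscr F$, let $M_A=[w_{ij}]_{i,j\in A}$, with $w_{ij}=0$ for $j\notin\mathscr N_i$. The random walk with these weights leaves $A$ within $n$ steps with probability at least $(2n)^{-n}$. Hence
$$\|M_A^r\|_\infty\le C\lambda^r\qquad(r\ge0),\tag{1}$$
where $C$ and $\lambda<1$ depend only on $n$.

Consequently, for scalar or vector data $f=(f_j)_{j\in\mathcal I_n}$, there is a unique $g=H_Af$ with
$$g_j=f_j\quad(j\notin A),\qquad g_i=\sum_jw_{ij}g_j\quad(i\in A).$$
Each $g_i$ is a convex combination of the $f_j$, $j\notin A$. For $0<\beta<1$ and $f\in\mathbb R^n$, define
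$$\Phi(f)=\sum_{B\subseteq\mathcal I_n,\ |B|=\kappa}\ \prod_{j\in B}|f_j|^{-\beta}\in(0,\infty].$$

**Lemma 3.** *Let $\kappa\ge1$. There is a constant $C=C(n,\beta)$ such that $E\,\Phi(H_Af)\le C\,\Phi(f)$ for all $A\subseteq\mathscr F$ and $f\in\mathbb R^n$.*

**Proof.** We may assume that no $f_j$ vanishes. For $y\in\mathbb R^n$, put
$$\rho_i(y)=\frac{|\sum_jw_{ij}y_j|}{\max_{j\in\mathscr N_i}|y_j|}\in[0,1],$$
with $\rho_i(y)=1$ if the denominator is zero. For deterministic $y$,
$$E\,\rho_i(y)^{-\beta}\le C.\tag{2}$$
To see this, normalize the denominator to $1$. If the values $y_j$, $j\in\mathscr N_i$, have range at most $1/2$, then $\rho_i\ge1/2$. Otherwise $\{\rho_i\le\varepsilon\}$ is a slab of width $O(\varepsilon)$ in the weight simplex, and has probability $O(\varepsilon)$. This gives (2), since $\beta<1$.

Let $g=H_Af$. Then $|g_i|\ge\rho_i(g)|g_j|$ for $i\in A$ and $j\in\mathscr N_i$. Given $B$, take the paths of Lemma 1, and let $B'$ consist of the last vertex outside $A$ on each path. The paths are disjoint and $\rho_i\le1$, so $|B'|=\kappa$ and
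$$\prod_{j\in B}|g_j|\ge\prod_{j\in B'}|f_j|\prod_{i\in A}\rho_i(g).$$
It remains to bound $E\prod_{i\in A}\rho_i(g)^{-\beta}$. Estimate (2) does not apply directly, because $g$ depends on all the weights.

Order $A$ so that $|g_{i_1}|\ge|g_{i_2}|\ge\cdots$. Let $f^0$ be $f$ with its entries in $A$ replaced by zero, and put
$$g^{(l)}=H_{\{i_1,\dots,i_{l-1}\}}f^0 .$$
Every entry of $g-g^{(l)}$ is a convex combination of $0$ and the numbers $g_{i_m}$, $m\ge l$. Thus $\|g-g^{(l)}\|_\infty\le|g_{i_l}|$. Write $\rho=\rho_{i_l}(g)$. If $\rho\le1/3$, it follows that
$$\rho_{i_l}(g^{(l)})\le\frac{2\rho}{1-\rho}\le3\rho .$$
The bound $\rho_{i_l}(g^{(l)})\le3\rho$ is trivial if $\rho>1/3$. Therefore
$$\prod_{i\in A}\rho_i(g)^{-\beta}\le3^n\sum_{\text{orderings of }A}\ \prod_l\rho_{i_l}(g^{(l)})^{-\beta}.$$
For each fixed ordering, $g^{(l)}$ depends only on $w_{i_1},\dots,w_{i_{l-1}}$. Integrating the weights in reverse order and using (2) bounds the expectation by $3^nn!\,C^n$. ∎

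**Lemma 4.** *Let $\kappa>N$, and let $X_1,\dots,X_\kappa$ be independent and identically distributed in $\mathbb R^N$ with $P(\|X_1\|\le R)\ge1/2$. For $0<\varepsilon\le1$, they are $\varepsilon$-flat with probability at least $c\,\varepsilon^{\kappa-N}$, where $c=c(R,\kappa,N)>0$.*

**Proof.** Let $N\ge2$. With probability at least $2^{1-N}$, the first $N-1$ points lie in the ball of radius $R$. Condition on these points and choose an affine subspace of dimension $N-2$ containing them. By rotating a hyperplane about this subspace, partition the ball into $m\le C/\varepsilon$ cells, each within distance $\varepsilon$ of a hyperplane through the subspace. For $N=1$, use intervals as cells.

By convexity, the other $\kappa-N+1$ points fall in a common cell with probability at least $m(2m)^{-(\kappa-N+1)}\ge c\,\varepsilon^{\kappa-N}$. ∎

Follower $i$ has position $x_i\in\mathbb R^N$ and dynamics $\dot x_i=u_i$. It observes
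$$dY_{ji}=(x_j-x_i)\,dt+\sigma_{ji}\,dW_{ji},\qquad Y_{ji}(0)=0,\quad j\in\mathscr N_i,\tag{3}$$
where $\sigma_{ji}>0$ and the $W_{ji}$ are independent standard Brownian motions in $\mathbb R^N$. Its history $h_i^t$ consists of these observations on $[0,t]$ and a private random seed. The seeds are identically distributed, and independent of each other and of the noises.

**Definition 5.** A *protocol* prescribes each follower's displacement as a measurable function
$$x_i(t)-x_i(0)=D_i(t,h_i^t),$$
which is continuous in $t$ for every continuous input. The rule $D_i$ depends on the network only through $d_i$ and the intensities $\sigma_{ji}$, $j\in\mathscr N_i$. We require that (3) have a weak solution on $[0,\infty)$.

A protocol *solves containment almost surely* if $\operatorname{dist}(x_i(t),Co(\mathscr R))\to0$ a.s. for all $i\in\mathscr F$. It is *admissible* if it does so, for all initial data, on every *star*, that is, on every network formed by one follower and its neighboring leaders.

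A protocol that solves containment on all networks with $\kappa\ge1$ is admissible. An example is the stochastic approximation protocol of Zheng et al. (2014), with unit weights and gain $1/(1+t)$.

**Definition 6.** For stationary leaders, the *settling time* is
$$T=\inf\{t\ge0:\ x_i(s)=x_i(t)\text{ for all }s\ge t\text{ and }i\in\mathscr F\}.$$
A protocol *settles* a network with given leaders if, for all initial positions of the followers, it solves containment almost surely and $T<\infty$ a.s.

The followers keep measuring after time $T$, and they are not required to recognize their last move.

## 3. Finite settling with multiple stationary leaders

Put $\gamma=1/2$ (Section 4 uses another value), and let
$$\tau_k=e^{k^2},\qquad s_k=\tau_k^{-\gamma},\qquad\delta_k=e^{\sqrt k}s_k,\qquad\mu_k=e^ks_k .$$
Time is divided into epochs $k=1,2,\dots$. Epoch $k$ has $k^3$ rounds of length $2\tau_k$ and ends at time $t_k$. Thus $\tau_k\le t_k\le4k^3\tau_k$, and we set $t_0=0$.

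At the start of each epoch, every follower draws new random weights and becomes *passive*. The exception is epoch $1$, in which all followers are *active*. In round $r$ of epoch $k$, follower $i$ proceeds as follows.

1. It stands still for the first half of the round and divides the increment of $Y_{ji}$ by $\tau_k$. This gives $\hat z_{ji}=x_j-x_i+\xi_{ji}$.
2. If $\operatorname{dep}((\hat z_{ji})_j)<(2-r/k^3)\mu_k$, it becomes active for the remainder of the epoch.
3. During the second half of the round it applies
$$u_i=\begin{cases}\tau_k^{-1}\sum_jw_{ij}\hat z_{ji},&i\text{ active},\\0,&i\text{ passive}.\end{cases}\tag{4}$$

We call this protocol (4). An active follower ends the round at its *target*
$$\zeta_i=\sum_jw_{ij}(x_j+\xi_{ji}),$$
which we define for passive followers as well. The proofs use only the following property of the errors. They are independent over links and rounds, independent of the weights, and in epoch $k$
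$$\xi_{ji}\sim\mathcal N(0,\varsigma^2I_N),\qquad (k+1)^{-C}s_k\le\varsigma\le(k+1)^Cs_k,\tag{5}$$
where $\varsigma$ is deterministic and may depend on the link and the round.

We use the following assumptions.

(H1) $\kappa\ge1$.

(H2) $\kappa\ge N+1$.

(H3) The leaders are in general position: any $N+1$ or fewer of their positions are affinely independent.

**Remark 1.** (H1) is the spanning forest condition of Liu et al. (2012) and Zheng et al. (2014). Protocol (4) uses neither $n$, $\kappa$ nor the noise intensities.

Let $G_k$ be the event that $\max_j\|x_j(t_{k-1})\|\le e^{k^2}$ and that all errors in epoch $k$ have norm at most $\delta_k$. Every position is bounded at all times by
$$\Xi=\max_j\|x_j(0)\|+\sum_{\text{rounds}}\max_{j,i}\|\xi_{ji}\|,$$
which has finite moments of all orders. Together with (5), this gives
$$P(G_k^c)=O(e^{-qk^2})\quad\text{for every }q>0.\tag{6}$$
By the depth of follower $i$ we mean $\operatorname{dep}((x_j-x_i)_{j\in\mathscr N_i})$.

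**Lemma 7.** *Assume (H1). There are deterministic $C$ and $k_*$ with the following property. If $k\ge k_*$, $G_k$ holds and $A$ is the active set at the end of epoch $k$, then at time $t_k$:*

*(a) each $x_j$ is within $C\delta_k$ of $(H_Ax(t_{k-1}))_j$;*

*(b) each follower outside $A$ has depth at least $\mu_k/2$;*

*(c) each follower outside $A$ is interior to $Co(\mathscr R)$, and each follower is within $C\delta_k$ of $Co(\mathscr R)$.*

**Proof.** The active set grows in at most $n$ rounds. So there is a stretch of at least $ck^3$ consecutive rounds without an activation. Let $A'$ be the active set in this stretch, and let $r_0$ be its last round. Agents outside $A'$ have not yet moved in this epoch.

While the active set is $A'$, the restriction of $x-H_{A'}x(t_{k-1})$ to $A'$ is multiplied by $M_{A'}$ in each round, and each entry is perturbed by at most $\delta_k$. By (1), from the start of round $r_0$ and until another activation occurs, its entries are bounded by
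$$C\lambda^{ck^3}e^{k^2}+C\delta_k\le C'\delta_k .$$
Measured depths therefore differ from their values in round $r_0$ by $O(\delta_k)$. The threshold falls by $\mu_k/k^3$ per round, which is larger when $k$ is large. By induction, a follower that passed the test in round $r_0$ passes it in every later round of the epoch. Hence $A=A'$ and (a) holds. Passive followers have depth at least $\mu_k-O(\delta_k)$, which gives (b).

For a unit vector $\theta$, let $m=\max_{j\notin A}\langle\theta,x_j(t_k)\rangle$. By (a), every agent satisfies $\langle\theta,x_j(t_k)\rangle\le m+C\delta_k$. If a follower outside $A$ attained $m$, then by (b) one of its neighbors would have value at least $m+\mu_k/2$. This is impossible for large $k$. Thus, among the agents outside $A$, only leaders attain $m$. Since $\theta$ is arbitrary, (c) follows. ∎

**Theorem 8.** *Assume (H1), and let the leaders be stationary at arbitrary positions. Under protocol (4), for all initial positions and every $i\in\mathscr F$,*
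$$\operatorname{dist}(x_i(t),Co(\mathscr R))\le t^{-1/2+o(1)}\ \text{ a.s.},\qquad E\operatorname{dist}^2(x_i(t),Co(\mathscr R))\le t^{-1+o(1)} .$$
*In particular, protocol (4) is admissible.*

**Proof.** By convexity, a round increases the largest distance to $Co(\mathscr R)$ by at most $\max\|\xi_{ji}\|$. For large $k$, on $G_k\cap G_{k+1}$, Lemma 7(c) therefore bounds this distance throughout $[t_k,t_{k+1}]$ by
$$C\delta_k+(k+1)^3\delta_{k+1}=t^{-\gamma+o(1)}.$$
The first claim follows from (6) and the Borel–Cantelli lemma. The distance never exceeds $2\Xi$, so the second follows from (6) and the Cauchy–Schwarz inequality. ∎

The next lemma concerns all admissible protocols. Let $Q$ be the law under which the $Y_{ji}/\sigma_{ji}$ are independent Brownian motions, independent of the seeds. By Lemma 2, the closed-loop law $P$ is equivalent to $Q$ on each finite horizon. Under $Q$, the histories of different followers are independent, and their laws do not depend on $x(0)$.

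**Lemma 9.** *Fix an admissible protocol, a network, initial positions and $t\ge0$. Almost surely on $\{T\le t\}$,*
$$x_i(t)\in Co\{x_j(t):j\in\mathscr N_i\}\quad\text{for all }i\in\mathscr F .$$

**Proof.** Fix $i$. For a history $h$ on $[0,t]$ and $z=(z_j)_{j\in\mathscr N_i}$, let $\pi(h,z)$ be the probability that $D_i$ stays constant after time $t$ when $h$ is continued by
$$dY_{ji}=z_j\,ds+\sigma_{ji}\,dW_{ji},\qquad s\ge t.\tag{7}$$
On $\{T\le t\}$, the actual observations have this form with $z_j=x_j(t)-x_i(t)$. Hence
$$P(T\le t\mid\text{histories up to }t)\le\pi\big(h_i^t,(x_j(t)-x_i(t))_j\big).\tag{8}$$

On a star, (8) is an equality. To check this, compare the closed loop with the process that follows the closed loop until $t$ and then follows (7). Their densities on $[0,t']$, given by Lemma 2, agree on the event that $D_i$ is constant on $[t,t']$. Now let $t'\to\infty$.

Apply this to the star whose follower starts at $x_i(0)$ and whose leaders are at arbitrary points $q_j$. By admissibility, the follower cannot rest forever outside $Co\{q_j\}$. Since $P$ and $Q$ are equivalent on $[0,t]$, for every $(q_j)$ we obtain
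$$\pi\big(h_i^t,(q_j-x_i(t))_j\big)\,\mathbf 1\{x_i(t)\notin Co\{q_j\}\}=0\qquad Q\text{-a.s.}$$
In the given network, $(x_j(t))_{j\in\mathscr N_i}$ is independent of $h_i^t$ under $Q$. By Fubini's theorem we may substitute $q_j=x_j(t)$. The resulting identity also holds $P$-a.s., and (8) completes the proof. ∎

**Theorem 10.** *Let the leaders be stationary and satisfy (H3). Some admissible protocol settles the network if and only if (H2) holds. More precisely:*

*(i) If $\kappa\ge N+1$, protocol (4) settles the network, and for all initial positions of the followers*
$$P(T>t)\le t^{-(\kappa-N)/2+o(1)} .$$

*(ii) If $\kappa\le N$, then for every admissible protocol and Lebesgue-almost all initial positions of the followers, $T=\infty$ a.s. This part does not need (H3).*

**Proof.** *Sufficiency.* Fix $\beta,\eta\in(0,1)$. Let $k$ be large, and put $k_0=\lceil\eta k\rceil$ and $\varepsilon_k=n\mu_k$.

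*Step 1: a criterion for stopping.* Suppose that $G_l$ holds for all $l\ge k$, and that no $\kappa$ agents are $\varepsilon_k$-flat at time $t_k$. Since $d_i\ge\kappa$, the neighbors of each follower then have width greater than $2\varepsilon_k$ in every direction. As $w_{ij}\ge1/(2n)$,
$$\max_{j\in\mathscr N_i}\langle\theta,x_j\rangle-\sum_jw_{ij}\langle\theta,x_j\rangle\ge\mu_k\qquad(\|\theta\|=1).$$
For active $i$, Lemma 7(a) gives $x_i=\sum_jw_{ij}x_j+O(\delta_k)$. Together with Lemma 7(b), this shows that every follower has depth at least $\mu_k/2$. Since $\mu_k/2-\delta_l\ge2\mu_l$ for all $l>k$, no follower is ever activated again. Hence $T\le t_k$.

*Step 2: an initial moment bound.* Let $R=1+\max_{j\in\mathscr R}\|x_j\|$ and
$$\Omega=\{\omega=(\theta,\theta_0)\in\mathbb R^N\times\mathbb R:\ \tfrac12\le\|\theta\|\le2,\ |\theta_0|\le2R+2\}.$$
For $\omega\in\Omega$, put $f^l_j=\langle\theta,x_j(t_l)\rangle+\theta_0$ and
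$$\Psi(\omega)=\sum_{B\subseteq\mathscr R}\prod_{j\in B}|\langle\theta,x_j\rangle+\theta_0|^{-\beta}.$$
By (H3), at any point of $\Omega$ at most $N$ of the linear forms in $\Psi$ vanish, and those forms are linearly independent. Since $\beta<1$ and $\Omega$ is compact, $\int_\Omega\Psi<\infty$.

A real Gaussian variable $Z$ with any mean and standard deviation $\varsigma$ satisfies
$$E|Z|^{-\beta}\le C\varsigma^{-\beta}.\tag{9}$$
Given the weights and the earlier errors, the targets of a round are independent Gaussian vectors. Their standard deviations obey bounds of the form (5).

All followers move in epoch $1$. So at time $t_{k_0}$, each follower $j$ is at its target $\zeta_{j,r}$ from one of at most $k_0^4$ rounds, and
$$|f_j^{k_0}|^{-\beta}\le\sum_r|\langle\theta,\zeta_{j,r}\rangle+\theta_0|^{-\beta}.$$
Expand the products in $\Phi$, condition round by round, and apply (9). This gives
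$$E\,\Phi(f^{k_0})\le Ck^Cs_{k_0}^{-\kappa}\,\Psi(\omega).\tag{10}$$

*Step 3: the effect of one epoch.* Let $l>k_0$. Put $g_j=\langle\theta,\zeta_j\rangle+\theta_0$, where $\zeta_j$ is the target in the last round of epoch $l$. Suppose that $G_l$ holds and that the final active set is $A$.

For $j\notin A$ we have $f^l_j=(H_Af^{l-1})_j$. For $j\in A$ we have $f_j^l=g_j$, and Lemma 7(a) gives $|(H_Af^{l-1})_j|\le|g_j|+C\delta_l$. Summing over the possible sets $A$, we get
$$\mathbf 1_{G_l}\Phi(f^l)\le\prod_{j\in\mathscr F}\Big(1+\frac{C\delta_l}{|g_j|}\Big)^\beta\sum_{A\subseteq\mathscr F}\Phi(H_Af^{l-1}).$$
The sum does not depend on the errors of the last round. By (5) and (9), the expectation of the product over these errors is at most $e^{C\sqrt l}$. The weights of epoch $l$ are independent of the earlier epochs, so Lemma 3 yields
$$E\big[\mathbf 1_{G_l}\Phi(f^l)\mid\text{epochs }1,\dots,l-1\big]\le e^{C\sqrt l}\,\Phi(f^{l-1}).$$
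Let $\Gamma=\bigcap_{k_0<l\le k}G_l$. The constants are uniform in $\omega$. Iterating and using (10), we obtain
$$E\Big[\mathbf 1_\Gamma\int_\Omega\Phi(f^k)\,d\omega\Big]\le\exp\big(\gamma\kappa\eta^2k^2+Ck^{3/2}\big).\tag{11}$$

*Step 4: flat configurations are unlikely.* On $\Gamma$, Lemma 7(c) gives $\|x_j(t_k)\|\le R$ for all $j$. Suppose that a set $B$ of $\kappa$ agents is $\varepsilon_k$-flat at time $t_k$. Let $\omega^*=(\theta^*,\theta_0^*)$, with $\|\theta^*\|=1$, describe the corresponding hyperplane.

The $\varepsilon_k$-neighborhood of the segment from $\omega^*$ to $\frac32\omega^*$ lies in $\Omega$ and has volume at least $c\,\varepsilon_k^N$. On it, $|f_j^k|\le C\varepsilon_k$ for $j\in B$. Hence $\int_\Omega\Phi(f^k)\ge c\,\varepsilon_k^{N-\beta\kappa}$. By Step 1, (11) and Markov's inequality,
$$P(T>t_k)\le\sum_{l>k_0}P(G_l^c)+\exp\big(-\gamma(\beta\kappa-N-\kappa\eta^2)k^2+Ck^{3/2}\big).$$
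By (6), the first term is $O(e^{-qk^2})$ for every $q$. Also, $\log t=k^2+O(k)$ on $[t_k,t_{k+1}]$. Since $\beta$ may be arbitrarily close to $1$ and $\eta$ arbitrarily close to $0$,
$$P(T>t)\le t^{-\gamma(\kappa-N)+o(1)}.\tag{12}$$
With Theorem 8, this proves (i).

*Necessity.* Choose a nonempty $S\subseteq\mathscr F$ with $|\partial S|\le N$. Let $\mathcal Z$ be the set of follower configurations in which every $i\in S$ lies in the convex hull of its neighbors.

The set $\mathcal Z$ is Lebesgue null. Indeed, discard the null set on which a follower coincides with another agent. On the rest of $\mathcal Z$, no $x_i$ with $i\in S$ is an extreme point of $Co\{x_j:j\in S\cup\partial S\}$. So these $x_i$ lie in $Co\{x_j:j\in\partial S\}$, which is contained in a hyperplane.

Under $Q$, the law of $x_{\mathscr F}(t)-x_{\mathscr F}(0)$ does not depend on $x_{\mathscr F}(0)$. By Fubini's theorem, for almost every $x_{\mathscr F}(0)$ we have $Q(x_{\mathscr F}(t)\in\mathcal Z)=0$ for all integers $t$. The same then holds under $P$, and Lemma 9 gives $P(T\le t)=0$ for all integers $t$. ∎

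**Theorem 11.** *Fix $p>0$ and an integer $\kappa\ge1$. There is an admissible protocol with $ET^p<\infty$ on every network of connectivity $\kappa$, for all stationary leaders satisfying (H3) and all initial positions of the followers, if and only if*
$$\kappa>N+2p .$$

**Proof.** *Sufficiency.* This follows from Theorem 10(i).

*Necessity.* Theorem 10(ii) covers $\kappa\le N$, so let $\kappa>N$. Take $\kappa$ leaders satisfying (H3), and $\kappa$ middle followers that each measure all the leaders, listed in the same order. Add a last follower $o$ that measures the middle followers. All intensities equal $1$. This network has connectivity $\kappa$.

Start the middle followers at a common point, and start $o$ at $y$. We show that, for every admissible protocol and almost every $y$,
$$\limsup_{t\to\infty}\ t^{(\kappa-N)/2}P_y(T>t)>0.\tag{13}$$
This implies $E_yT^p=\infty$ for all $p\ge(\kappa-N)/2$.

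By Lemma 2, the middle trajectories are independent and identically distributed, and their law does not depend on $y$. By admissibility they approach $Co(\mathscr R)$. Fix $\eta\in(0,1)$, and let $F_t$ be the event that the middle followers are $\eta t^{-1/2}$-flat at time $t$. For large $t$, Lemma 4 gives
$$P(F_t)\ge c\,\eta^{\kappa-N}t^{-(\kappa-N)/2}.\tag{14}$$

Now give $y$ the standard Gaussian law $\nu$. The logarithm of the density in Lemma 2 is an affine function of $y$ minus $\kappa t\|y\|^2/2$. Given all histories up to $t$, the position $x_o(t)=y+D_o(t,h_o^t)$ is therefore Gaussian with covariance $(1+\kappa t)^{-1}I_N$.

The same histories determine the middle positions. On $F_t$, their convex hull lies in a slab of width $2\eta t^{-1/2}$. The conditional probability that $x_o(t)$ lies in this slab is at most $C\eta$, with $C$ independent of $\eta$. By Lemma 9,
$$\int P_y(T\le t\mid F_t)\,\nu(dy)\le C\eta .$$
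Fatou's lemma along the integers shows that $\liminf_tP_y(T\le t\mid F_t)<1$ outside a set of $\nu$-measure at most $C\eta$. For every such $y$, (14) gives (13). Since $\eta$ is arbitrary, (13) holds for almost every $y$. ∎

**Remark 2.** Protocol (4) has $O(\log^2t)$ rounds before time $t$. Under (H2) and (H3), the total number of moves therefore has finite moments of all orders, even when $ET=\infty$.

**Remark 3.** Theorem 11 is a worst-case statement over networks of connectivity $\kappa$, and a particular network may settle faster. Both necessity proofs use the fact that a follower cannot tell a resting follower from a leader. They do not cover followers that know the network or measure absolute positions.

## 4. Finite settling with multiple dynamic leaders

In Zheng et al. (2014), the dynamic leaders have velocities $a(t)v_j$, where the profile $a(t)$ is known and the vectors $v_j$ are unknown. We take $a(t)=\alpha t^{\alpha-1}$ with a known $\alpha>0$, so that
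$$x_j(t)=b_j+t^\alpha v_j,\qquad j\in\mathscr R.\tag{15}$$
The case $\alpha=1$ is that of constant velocities.

A follower *coasts* on an interval if its trajectory there has the form (15) with constant $b_i$ and $v_i$. Its input is then the feedforward term $a(t)v_i$ alone. In this section, $T$ is the infimum of the times $t$ such that all followers coast on $[t,\infty)$. Admissibility now refers to all stars with leaders of the form (15), and settling is defined as before with this $T$.

Protocol (4) is modified as follows. Write $x_i(t)=b_i(t)+t^\alpha v_i(t)$, with $b_i(0)=x_i(0)$ and $v_i(0)=0$. During the first half of each round, all followers coast. Least squares applied to (3) gives the estimates
$$\hat b_{ji}=b_j-b_i+\xi'_{ji},\qquad\hat v_{ji}=v_j-v_i+\xi_{ji}.$$
The depth test is applied to $(\hat v_{ji})_j$, with $\gamma=\alpha+1/2$. During the second half, passive followers coast and active followers use
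$$\dot b_i=\tau_k^{-1}\sum_jw_{ij}\hat b_{ji},\qquad\dot v_i=\tau_k^{-1}\sum_jw_{ij}\hat v_{ji},\qquad u_i=\dot b_i+t^\alpha\dot v_i+a(t)v_i.\tag{16}$$
The value of $b_i$ is not needed to implement (16).

A measuring interval of epoch $k$ has the form $I=\tau_k[s,s+1]$ with $0\le s\le4k^3$. Let $m$ be the mean of $t^\alpha$ on $I$. Then
$$V=\int_I(t^\alpha-m)^2dt\asymp\tau_k^{2\alpha+1}(1+s)^{2\alpha-2}.$$
The coordinates of $\xi_{ji}$ and $\xi'_{ji}$ have variances $\sigma_{ji}^2/V$ and $\sigma_{ji}^2(\tau_k^{-1}+m^2/V)$, respectively. So $\xi_{ji}$ satisfies (5), and $\xi'_{ji}$ has standard deviation $O(k^3\tau_k^{-1/2})$.

The vectors $v_i$ thus obey exactly the iteration of Section 3, with $\gamma=\alpha+1/2$. Moreover, $\sum_{\text{rounds}}\max\|\xi'_{ji}\|<\infty$ a.s., so the $b_i(t)$ are almost surely bounded.

**Theorem 12.** *Assume (H1). For arbitrary leaders of the form (15) and all initial positions, protocol (16) solves containment almost surely. In particular, it is admissible.*

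**Proof.** Fix a follower $i$. The agents from which $i$ can be reached evolve autonomously, so we may assume that $i$ is reachable from every leader. Put $\mathcal V=Co\{v_j:j\in\mathscr R\}$. Almost surely $G_k$ holds for all large $k$, and the proof of Theorem 8 shows that every $v_j(t)$ approaches $\mathcal V$.

Suppose first that $\mathcal V$ has empty interior. By Lemma 7(c), the final active set is $\mathscr F$ in all late epochs. The contraction argument of Lemma 7 applies to $b$ as well as to $v$, and gives
$$b(t_k)=H_{\mathscr F}b+o(1),\qquad v(t_k)=H_{\mathscr F}v+O(\delta_k).$$
Fix $t\in[t_k,t_{k+1}]$. Since $t_{k+1}^\alpha\delta_k\to0$, the points $b_j(t_k)+t^\alpha v_j(t_k)$ are within $o(1)$ of the leaders' hull at time $t$. With $t$ held fixed, each update of $(b,v)$ in epoch $k+1$ increases the largest such distance by at most $\max(\|\xi'\|+t^\alpha\|\xi\|)$. These increments sum to $o(1)$, uniformly in $t$. This proves containment.

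Suppose next that $\mathcal V$ has nonempty interior. Let $\ell\ge0$ be an affine inequality defining one of its facets. Some leader has $\ell(v_j)>0$. We claim that the property $\liminf_t\ell(v_j(t))>0$ passes from an agent $j$ to any follower $j'$ that measures it.

If $j'$ is active only finitely often, then $v_{j'}$ is eventually constant, and it is interior to $\mathcal V$ by Lemma 7(c). Otherwise, every late update gives $\ell(v_{j'})\ge\ell(v_j)/(2n)-o(1)$, and the intermediate values are convex combinations of successive updated values. This proves the claim.

Hence $v_i(t)$ eventually stays in a compact subset of the interior of $\mathcal V$. Now $t^{-\alpha}x_i(t)=v_i(t)+o(1)$, and $t^{-\alpha}x_j(t)\to v_j$ for $j\in\mathscr R$. So $x_i(t)$ eventually lies in the leaders' hull. ∎

**Theorem 13.** *Let the leaders obey (15), with the vectors $v_j$, $j\in\mathscr R$, in general position. Some admissible protocol settles the network if and only if (H2) holds. Under (H2), protocol (16) gives*
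$$P(T>t)\le t^{-(\alpha+1/2)(\kappa-N)+o(1)} .$$
*If $\kappa\le N$, every admissible protocol has $T=\infty$ a.s. for almost all initial positions of the followers.*

**Proof.** *Sufficiency.* Followers coast whenever they are passive. Apply Theorem 12, and apply the proof of (12) to the vectors $v_i$.

*Necessity.* Fix an integer $t$. For each agent, define $(b_j,v_j)$ by fitting (15) to its positions at times $t$ and $t+1$. For a follower, $v_j$ and $b_j-x_j(0)$ are functions of $h_j^{t+1}$.

Repeat the proof of Lemma 9 at time $t+1$. The drift in (7) is now $(b_j-b_i)+s^\alpha(v_j-v_i)$, and $\pi$ is the probability that follower $i$ stays on its fitted trajectory. We obtain, almost surely on $\{T\le t\}$,
$$\lim_{s\to\infty}\operatorname{dist}\big(b_i+s^\alpha v_i,\ Co\{b_j+s^\alpha v_j:j\in\mathscr N_i\}\big)=0\qquad(i\in\mathscr F).\tag{17}$$

Choose a nonempty $S\subseteq\mathscr F$ with $|\partial S|\le N$. By the Fubini argument of Theorem 10, it suffices to show that, for fixed $v$, the vectors $b_{\mathscr F}$ satisfying (17) form a null set.

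With all other parameters fixed, the values of $b_i$ satisfying the $i$th relation in (17) form a convex set, whose boundary is null. So, outside a null set, each $b_i$ with $i\in S$ is interior to its set. Applying the relation to the vertices of a small simplex around $b_i$ shows that, for large $s$, the point $b_i+s^\alpha v_i$ is interior to the hull of its neighbors.

The hull of the agents in $S\cup\partial S$ then has nonempty interior, and all its extreme points belong to agents in $\partial S$. This is impossible, because $|\partial S|\le N$. ∎

**Remark 4.** For constant velocities in general position, Theorem 13 gives $ET<\infty$ already at $\kappa=N+1$. We do not claim that the exponent in Theorem 13 is optimal.

## 5. Examples

The following examples are direct applications of the theorems. Let $N=2$, and let the leaders be stationary and in general position.

First take three leaders and two followers that measure all of them. Add any number of further followers, each measuring all the other followers. The stochastic approximation protocol converges on this network, and the added followers can have arbitrarily many neighbors. Nevertheless $\kappa=2$. Under every admissible protocol and for almost all initial positions, some follower almost surely moves at arbitrarily late times.

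Next let agents $1,\dots,q$ be leaders, and let each agent $i>q$ measure $i-1,\dots,i-q$. The smallest member of a set $S\subseteq\mathscr F$ has $q$ neighbors outside $S$, so $\kappa=q$. For any fixed length of this convoy, Theorems 8 and 10 give the following.

| $q$ | Settling time under protocol (4) |
|---|---|
| $1,2$ | Infinite a.s. for almost all initial positions, although the followers approach the hull |
| $3$ | Finite a.s., with $P(T>t)\le t^{-1/2+o(1)}$ |
| $4$ | Finite a.s., with $P(T>t)\le t^{-1+o(1)}$ |
| $\ge5$ | Finite mean |

## 6. Conclusions

For followers that have noisy relative measurements and do not know the network, approaching the leaders' hull and stopping in it require different connectivity. With stationary leaders in general position, one path from the leaders to each follower is enough to converge. Stopping requires exactly $N+1$ disjoint paths, and a guarantee of finite mean settling time requires exactly $N+3$. The threshold $N+1$ persists for leaders with a known power-law profile and velocities in general position. The optimal tail for dynamic leaders, the dependence of the constants on the network size, and switching topologies remain open.
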